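\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator\E{E}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Cov{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Minimax Functional Linear and Logistic Regression\\ When Visits Depend on the Health Record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines minimax rates for the slope in scalar-on-function regression when visits depend, in an unknown way, on the outcome and on all earlier measurements. The main theorem of Petrovich, Reimherr and Daymont (2018) gives uniform consistency, without a rate, for a finite dimensional slope, and assumes that consistent covariance estimates are available. The optimal rates found since then require visit times independent of the curves. In the Gaussian model of Petrovich et al., we obtain matching upper and lower bounds in the uniform norm, for finite and infinite dimensional slopes, for linear and logistic regression, and from sparse to dense designs. Visits need only be sequentially missing at random, with probabilities of a common order. No model or smoothness is imposed on these probabilities, yet the rates are those of independent sampling, with no logarithmic loss. The results cover covariances with decay $j^{-a}$ for $a>2$ in sparse designs, and for $a>4$ at every sampling frequency.
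\end{abstract}

\section{Introduction}

In clinical applications of Functional Data Analysis, a curve is usually seen at a few irregular times and with error. Petrovich, Reimherr and Daymont (2018), hereafter PRD, treated regression on such curves as a missing data problem and proposed a multiple imputation method, MISFIT. Their main result (their Theorem 3) is that $\sup_t|\hat\beta(t)-\beta(t)|=o_P(1)$ in the Gaussian linear model. It assumes a fixed number $m$ of points per curve, a slope in the span of $p$ leading eigenfunctions with distinct eigenvalues, and uniformly consistent estimates of the imputation parameters. They close by asking for the minimax rates and their dependence on $m$.

For squared error and prediction losses, this question has recently been answered when the visit times are independent of the curves and outcomes. In missing data terms, this is the case of values missing completely at random. The other case contemplated by PRD, values missing at random, is more natural for health records, and there the usual pooled covariance estimates need not be consistent.

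In this work we answer the question for values that are sequentially missing at random under an unknown mechanism. Suppose there are $N$ subjects with about $m$ visits each, and that the covariance decays at least as fast as $j^{-a}$. For the slopes considered by PRD, we show that the minimax rate in the uniform norm is
\[
N^{-1/2}+\Big(\frac{\log N}{Nm}\Big)^{\frac{a-1}{2a}}.
\]
No preliminary estimates are assumed, and the leading eigenvalues may be tied. For a general slope of Sobolev smoothness $b\ge 3/2$, and decay of exact order $j^{-a}$, the rate is
\[
\Big(\frac{\log N}{N}\Big)^{\frac{2b-1}{2a+4b}}+\Big(\frac{\log N}{Nm}\Big)^{\frac{2b-1}{4a+4b}}.
\]
We also obtain the $L^2$ and prediction rates. All of these results hold for the logistic model of PRD as well.

\subsection{Visits That Depend on the Record}

The application of PRD relates head circumference trajectories to pathology. In such a study a child with an unusual measurement may be asked to return sooner, and a child who is ill may be seen more often. Pooling the recorded values then gives the wrong moments. For example, let $\E Y=0$ and $\E[X(t)\mid Y]=Y\Delta(t)$, and let the visit rate be proportional to $w(Y)$. Smoothing the pooled products of outcomes and measurements estimates $\Delta(t)\E[w(Y)Y^2]/\E w(Y)$, whereas the cross-covariance is $\Delta(t)\E Y^2$.

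This particular bias is easy to repair. In general, however, the visit probability is an arbitrary function of a history whose dimension grows with $m$, and it cannot be estimated uniformly well. Nor does a change of measure to independent sampling help, since the likelihood ratio can be exponential in $m$. Our approach is to go through the visits in order and decide which of them will be used to correct a simple imputation. Keeping each visit with probability inversely proportional to its unknown probability would remove the bias. A deterministic rule that minimizes a suitable potential does at least as well, and it does not need to know these probabilities.

\subsection{Previous Work}

For complete curves, optimal rates for the slope go back to Hall and Horowitz (2007). Cardot and Johannes (2010) studied projection estimators under a link between the covariance and a fixed basis, and we use the same device. For sparse curves, Yao, M\"uller and Wang (2005) introduced regression based on pooled moments. Hall, M\"uller and Wang (2006) showed that undersmoothing the covariance gives one dimensional rates for its eigenfunctions. Zhou, Yao and Zhang (2023) obtained the complete data rates for sufficiently dense designs.

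The closest results are those of Yan and Yao (2026a,b), who established the minimax prediction and $L^2$ rates from sparse to dense designs. Their second paper also describes work of Cai and Li on the case of known eigenfunctions. Yan and Yao allow non-Gaussian and rougher curves, but take the visit times to be independent of all other variables. The exponents in part 2 of our Theorem \ref{t:general} are theirs, and what is new in that part is that they are attained under unknown dependent visits. Our other slope results concern the uniform loss of PRD.

That a likelihood may ignore a missing at random mechanism is due to Rubin (1976). Robins and Ritov (1997) showed that this does not by itself give good estimators in infinite dimensional models. Dependent visits are commonly handled by weighting with a fitted intensity model (Lin, Scharfstein and Rosenheck, 2004). Sang, Kong and Yang (2022) do this for functional principal components, and Yiu and Su (2025) use balancing weights.

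Several of our tools are borrowed. The corrected imputation has the augmented form of Robins, Rotnitzky and Zhao (1994). Balancing a class of regression functions in place of estimating a propensity appears in Hirshberg and Wager (2021) and, over several periods, in Viviano and Bradic (2021). Greedy minimization of an exponential potential goes back to Spencer (1977), and online thinning to reduce discrepancy was studied by Dwivedi et al.\ (2019). The additional work here is to make such an argument lose nothing as $m$ grows. This requires a stability bound for Gaussian imputation under adaptive visits, and a rule that balances the variance as well as the bias.

\subsection{Organization}

Section \ref{s:meth} describes the models and the procedure. Section \ref{s:theory} lists the assumptions and states the results, and Section \ref{s:con} discusses their limits. All proofs are in the appendices.

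\section{Methods}\label{s:meth}

We first introduce the sampling scheme and the imputed values. We then reduce both regression models to an equation $C\beta=c$ and estimate its two ingredients. The rule that selects the visits is given last.

\subsection{Setup and Notation}

Fix an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ with $\|\phi_j\|_\infty\le L_0$ and $\|\phi_j'\|_\infty\le L_0j$. For $u=\sum u_j\phi_j$ put
\[
\|u\|_s^2=\sum_j j^{2s}u_j^2,\qquad \|u\|=\|u\|_0,\qquad \|u\|_{\ell^1}=\sum_j|u_j|.
\]
The trigonometric and cosine bases qualify. So does a sufficiently smooth wavelet basis on the interval, after each resolution level is rotated by a normalized Hadamard matrix. That choice gives the usual Sobolev norms without boundary conditions. Let $V_J$ be the span of $\phi_1,\dots,\phi_J$, let $\Pi$ be the projection onto it, and let $\Phi_t=\sum_{j\le J}\phi_j(t)\phi_j$.

The subjects $i=1,\dots,N$ are independent and follow the imputation model of PRD,
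\begin{equation}\label{e:model}
X_i(t)=\mu(t)+Y_i\Delta(t)+G_i(t),
\end{equation}
where the $Y_i$ are iid and $G_i\sim\mathcal N(0,K)$ is independent of $Y_i$. Subject $i$ has $n_i\ge2$ opportunities for a visit, $t_{i1}<\dots<t_{in_i}$, which are the ordered values of independent uniform variables. A visit at $t_{ik}$ would return $x_{ik}=X_i(t_{ik})+\delta_{ik}$, with $\delta_{ik}$ iid $\mathcal N(0,\sigma^2)$. The opportunities, the errors and $(X_i,Y_i)$ are mutually independent.

Let $A_{ik}$ indicate that the visit takes place. We observe $Y_i$ and all of the $t_{ik}$, $A_{ik}$ and $A_{ik}x_{ik}$. (Corollary \ref{c:cont} treats the case where missed opportunities are not recorded.) The record before the $k$th opportunity is
\[
H_{ik}=\big(Y_i,\ t_{i1},\dots,t_{in_i},\ (A_{il},A_{il}x_{il})_{l<k}\big).
\]
The visits are sequentially missing at random if
\begin{equation}\label{e:mar}
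\Pr(A_{ik}=1\mid H_{ik},X_i,\delta_{i1},\dots,\delta_{in_i})=\pi_{ik}(H_{ik}).
\end{equation}
The functions $\pi_{ik}$ are unknown, but have a known lower bound $q>0$.

Given $a>2$ and $L\ge4$, let $\Theta$ be the set of $\theta=(\mu,\Delta,K,\sigma^2)$ with
\[
\|\mu\|_{a/2}\le L,\quad \|\Delta\|_{a/2}\le L,\quad 0\le\langle u,Ku\rangle\le L\|u\|_{-a/2}^2\ \text{ for all }u,\quad L^{-1}\le\sigma^2\le L.
\]
The distance between two parameters is the largest uniform distance between their components.

We drop the index $i$ when discussing one subject. Let $m\ge1$ be the common order of the numbers $n_iq$, and put $\nu_k=1+mt_k$. Let $\bar x_k$ be the average of the measurements recorded in the window $I_k=[t_k-\nu_k^{2/3}/m,\,t_k)$, or zero if there are none. Section \ref{s:rule} defines selection indicators $S_k\le A_k$. The imputed values are
\[
\tilde x_k=\bar x_k+\frac{S_k}{q}(x_k-\bar x_k),\qquad k=1,\dots,n.
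\]
For $f,g\in V_J$ we replace $\langle X,f\rangle$ and $\langle X,f\rangle\langle X,g\rangle$ by
\[
T(f)=\frac1n\sum_k f(t_k)\tilde x_k,\qquad T(f,g)=\frac1{n(n-1)}\sum_{k\ne l}f(t_k)g(t_l)\tilde x_k\tilde x_l .
\]
Writing a bar for an average over subjects, we define a symmetric operator $\hat C_X$ on $V_J$, extended by zero on $V_J^\perp$, and a function $\hat C_{XY}\in V_J$ by
\[
\langle f,\hat C_Xg\rangle=\overline{T(f,g)}-\overline{T(f)}\;\overline{T(g)},\qquad
\langle f,\hat C_{XY}\rangle=\overline{YT(f)}-\overline Y\;\overline{T(f)} .
\]

\subsection{Linear Models}

When $Y$ is normal, \eqref{e:model} says that $(X,Y)$ is jointly Gaussian. We put
\[
C=C_X=K+\Var(Y)\,\Delta\otimes\Delta,\qquad c=C_{XY}=\Var(Y)\,\Delta .
\]
The model $Y=\alpha+\langle\beta,X\rangle+\varepsilon$, with $\varepsilon$ independent of $X$, holds exactly when $C\beta=c$. The estimates are $\hat C=\hat C_X$ and $\hat c=\hat C_{XY}$.

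\subsection{Categorical Outcomes}

When $Y\in\{0,1\}$ we put $C=K$ and $c=\Delta$. If $C\beta=c$ for some $\beta\in L^2$, the Cameron--Martin formula gives $\operatorname{logit}\Pr(Y=1\mid X)=\alpha+\langle\beta,X\rangle$, as in Theorem 1 of PRD. With $s_Y^2=\overline{Y^2}-\overline Y^2$, the estimates are
\[
\hat c=\hat C_{XY}/s_Y^2,\qquad \hat C=\hat C_X-s_Y^2\,\hat c\otimes\hat c .
\]
In both models, $\tilde C$ and $\tilde c$ denote the same expressions computed from the ordinary sample covariances of the complete, noise free curves.

\subsection{Selecting the Visits}\label{s:rule}

The rule takes as input a finite subset $\mathcal F$ of the unit ball of $V_J$ that contains $\phi_1,\dots,\phi_J$. These are the directions in which accuracy is wanted. Fix a small $\epsilon>0$ and put
\[
\ell=\log(N|\mathcal F|),\qquad \tau=(Nm)^{-1/2}+JN^{\epsilon-1},\qquad \mathcal F^*=\{\phi_j\pm\phi_{j'}:j,j'\le J\}.
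\]
Write $X_k=X(t_k)$, $e_k=X_k-\bar x_k$ and $d_k=S_k/q-1$. For each $f$ there are $J+2$ \emph{statistics}, namely $T(f)$, $YT(f)$ and $T(f,\phi_j)$ for $j\le J$. To these we attach, respectively,
\[
Z_k=f(t_k),\qquad Z_k=Yf(t_k),\qquad Z_k=\frac1{n-1}\Big(\sum_{l<k}h_{kl}\tilde x_l+\sum_{l>k}h_{kl}X_l\Big),
\]
where $h_{kl}=f(t_k)\phi_j(t_l)+\phi_j(t_k)f(t_l)$.

Let $\E_k^\theta$ and $\Cov_k^\theta$ refer to the Gaussian law of $X$ given $Y$ and the measurements recorded before $t_k$, computed from $\theta$ as though their times were fixed. This is the MISFIT imputation distribution based on $H_k$. Define
\[
\alpha_k(\theta)=\E^\theta_k[e_kZ_k],\qquad
\alpha_k^*(\theta)=\frac2n\sum_{l<k}d_l\Cov^\theta_k(e_lZ_l,e_kZ_k).
\]
The first quantity governs the bias of a statistic, and the second its variance. We balance both against $d_k$, over all $\theta$ at once.

Let $\Theta_r\subset\Theta$ be a smallest $2^{-r}$-net, for $r\ge-1$, and let $\rho_r=\min\{2^{-r/3},(1+m)2^{-r}\}$. Fix $\kappa$ with $2/(a-1)<\kappa<2$, and take $\kappa<2/3$ if $a>4$. A \emph{link} of level $r\ge0$ is an array
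\begin{equation}\label{e:link}
D_{ik}=\alpha_{ik}(\theta')1\{\nu_{ik}\le2^r\}-\alpha_{ik}(\theta'')1\{\nu_{ik}\le2^{r-1}\},
\end{equation}
indexed by $\theta'\in\Theta_r$, $\theta''\in\Theta_{r-1}$, $f\in\mathcal F$ and a statistic. A \emph{starred link} is defined in the same way from $\alpha^*$, with $f\in\mathcal F^*$. Let $\Xi$ consist of the arrays
\[
\xi_{ik}=\pm\frac{\eta\,2^{\kappa r/2}}{\rho_r}\,\frac{D_{ik}}{n_i},
\]
where $\eta=\sqrt\ell/(N\tau)$ for links and $\eta=\sqrt{m/N}$ for starred links. At level $r$, the arrays of each of these two kinds share a total weight $2^{-r-2}$ equally. The resulting weights $\varpi_\xi$ sum to one.

We process the pairs $(i,k)$ in lexicographic order. For $s\in\{0,1\}$ put
\begin{gather*}
\Psi(s,z)=\exp\Big[z\Big(\frac sq-1\Big)-\frac{z^2}2\Big\{\Big(\frac sq-1\Big)^2+\frac1q\Big\}\Big],\\
\Omega_{ik}(s)=\sum_{\xi\in\Xi}\varpi_\xi\,\Psi(s,\xi_{ik})\prod_{(i',k')<(i,k)}\Psi(S_{i'k'},\xi_{i'k'}).
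\end{gather*}
The series converges because $\Psi\le e^{1/2}$. It depends only on $H_{ik}$ and the data of earlier subjects. The rule is
\begin{equation}\label{e:rule}
S_{ik}=A_{ik}\,1\{\Omega_{ik}(1)\le\Omega_{ik}(0)\}.
\end{equation}

\section{Asymptotic Theory}\label{s:theory}

We collect the conditions shared by all of the results in one list.

\begin{assumption}\label{a:main}
The model and the design satisfy the following.
\begin{enumerate}
\item The data follow \eqref{e:model} with $\theta\in\Theta$, and $C\beta=c$.
\item The outcome is normal or Bernoulli, with $|\E Y|\le L$ and $L^{-1}\le\Var(Y)\le L$.
\item The visits satisfy \eqref{e:mar} for measurable functions with $q\le\pi_{ik}\le Lq$.
\item For every $i$, $m/L\le n_iq\le Lm$.
\item Either $a>4$, or $a>2$ and $m\le L$.
\end{enumerate}
\end{assumption}

The first two conditions are the models of PRD, with a smoothness condition in place of their assumption that consistent estimates exist. The eigenfunctions are unknown and need not be the $\phi_j$. The third condition lets the mechanism vary between subjects and change with $N$. The fourth makes $m$ the order of the expected number of visits. Taking $q=1$ and $n_i=m\ge2$ gives the classical design with $m$ random points per curve, while small $q$ and $m$ give data in which many subjects have one visit or none. When $a>4$ the fifth condition places no restriction on $m$. With the wavelet basis, the Mat\'ern covariance used in the simulations of PRD satisfies $\langle u,Cu\rangle\asymp\|u\|_{-3}^2$, so that $a=6$.

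Implicit constants below depend only on $a,b,p,L,L_0,\kappa,\epsilon$ and the orders of moments. Every $O_P$ statement is uniform over the parameters, mechanisms and designs allowed. The first result compares our moments with those of the complete curves.

\begin{theorem}\label{t:mom}
Under Assumption \ref{a:main}, uniformly over $J\le N$ and sets $\mathcal F$ with $\sqrt\ell\,\tau\le1$,
\[
\max_{f\in\mathcal F}\Big\{|\langle f,\hat c-\tilde c\rangle|+\max_{j\le J}|\langle f,(\hat C-\tilde C)\phi_j\rangle|\Big\}=O_P(\sqrt\ell\,\tau).
\]
\end{theorem}

We say that an estimator \emph{attains the minimax rate} $R_N$ for a norm if two things hold. First, its error is $O_P(R_N)$. Second, for some $c_0>0$ and all large $N$, every estimator has error at least $c_0R_N$ with probability at least $c_0$ under some law in the class. Our lower bounds hold separately for the linear and logistic models, and already for the known mechanism $\pi_{ik}\equiv q$. We take $\epsilon$ sufficiently small in terms of $a$ and $b$, and set an estimator to zero when it is undefined. Let $\mathcal T$ be the grid of mesh $N^{-2}$ in $[0,1]$.

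We begin with the slopes considered by PRD. Let $(\lambda_j,v_j)$ and $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of $C$ and $\hat C$, in decreasing order. Take
\[
J=\big\lceil\min\{(Nm/\log N)^{1/a},N^{1/(a-1)}\}\big\rceil,
\]
and let $\mathcal F$ consist of $\phi_1,\dots,\phi_J$ and the normalized $\Phi_t$, $t\in\mathcal T$. Define
\[
\hat\beta=\sum_{j=1}^p\hat\lambda_j^{-1}\langle\hat c,\hat v_j\rangle\hat v_j .
\]
In the linear model this is the principal component formula of PRD, with the centered $T_i(\hat v_j)$ as imputed scores.

\begin{theorem}\label{t:finite}
Suppose that Assumption \ref{a:main} holds with $L\ge p^a+4$, that $\beta$ lies in the span of $v_1,\dots,v_p$, and that $\lambda_p-\lambda_{p+1}\ge1/L$. Then, in the uniform norm, $\hat\beta$ attains the minimax rate
\[
R_N=N^{-1/2}+\Big(\frac{\log N}{Nm}\Big)^{\frac{a-1}{2a}}.
\]
\end{theorem}

In particular, the parametric rate is available exactly when $m\gtrsim N^{1/(a-1)}\log N$.

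We next remove the span condition. Split the subjects into two halves. On the first half compute $(\hat C_0,\hat c_0)$, with $\mathcal F$ consisting of $\phi_1,\dots,\phi_J$ and a $1/2$-net of the unit sphere of $V_J$ with at most $5^J$ points. On the second half compute $(\hat C_1,\hat c_1)$, with $\mathcal F$ consisting of $\phi_1,\dots,\phi_J$ and the normalized $\hat C_0^{-1}\Phi_t$, $t\in\mathcal T$. Inverses are taken on $V_J$. Define
\[
\hat\beta_0=\hat C_0^{-1}\hat c_0,\qquad \hat\beta_1=\hat\beta_0+\hat C_0^{-1}(\hat c_1-\hat C_1\hat\beta_0),
\]
and write $\|u\|_C=\langle u,Cu\rangle^{1/2}$ for the prediction norm.

\begin{theorem}\label{t:general}
Suppose that Assumption \ref{a:main} holds, that $\|\beta\|_b\le L$, and that $\langle u,Cu\rangle\ge L^{-1}\|u\|^2_{-a/2}$ for all $u$.
\begin{enumerate}
\item Let $b\ge3/2$ and $J=\lceil\min\{(N/\log N)^{1/(a+2b)},(Nm/\log N)^{1/(2a+2b)}\}\rceil$. In the uniform norm, $\hat\beta_1$ attains the minimax rate
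\[
J^{1/2-b}\asymp\Big(\frac{\log N}{N}\Big)^{\frac{2b-1}{2a+4b}}+\Big(\frac{\log N}{Nm}\Big)^{\frac{2b-1}{4a+4b}}.
\]
\item Let $b>1/2$ and $J=\lceil\min\{N^{1/(a+2b+1)},(Nm)^{1/(2a+2b+1)}\}\rceil$. In the $L^2$ norm, $\hat\beta_0$ attains the minimax rate
\[
J^{-b}\asymp N^{-\frac b{a+2b+1}}+(Nm)^{-\frac b{2a+2b+1}},
\]
and in the prediction norm it attains the minimax rate $J^{-b-a/2}$.
\end{enumerate}
\end{theorem}

No spacing of the eigenvalues is needed here. Finally, health records often have no schedule, and show only the visits that occurred.

\begin{corollary}\label{c:cont}
In place of conditions 3 and 4, suppose that each subject's visits form a counting process on $[0,1]$, and that each visit returns $X(t)$ plus an independent $\mathcal N(0,\sigma^2)$ error. Suppose that the intensity, given $(X,Y)$ and the past, is a predictable function of $Y$ and the earlier visit times and measurements alone, with values in $[m,Lm]$. Then the minimax rates are again those of Theorems \ref{t:finite} and \ref{t:general}.
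\end{corollary}

\section{Conclusions}\label{s:con}

We have replaced the consistency statement of PRD by sharp uniform rates, extended it to general slopes and binary outcomes, and shown that an unknown sequential missing at random mechanism does not change these rates. The guarantees are for a new imputation, and we make no claim about the rate of MISFIT itself.

The procedure shows what is statistically possible, but it is not a practical algorithm. It sums over nets of $\Theta$, and it uses $q$ and the constants of the class. We also do not settle the case $a\le2$, or the case $2<a\le4$ with unbounded $m$, and we do not claim that these thresholds are necessary. An efficient and adaptive version of the rule, and valid confidence bands, are natural next problems.

\appendix

\section{Some Technical Notes on Martingales}

For real $y$ one has $\exp(y-y^2/2)\le1+y+y^2/2$. Hence, for a random variable $y$ with $\E y=0$ and $\E y^2\le v$,
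\begin{equation}\label{e:exp}
\E\exp\{y-(y^2+v)/2\}\le1,
\end{equation}
as in Bercu and Touati (2008). The following consequence is the only property of the rule \eqref{e:rule} that we need, apart from its dependence on the past.

\begin{lemma}\label{l:rule}
There is a random variable $\Omega>0$ with $\E\Omega\le1$ such that, for all $\xi\in\Xi$,
\[
\sum_{i,k}d_{ik}\xi_{ik}\le\log(\Omega/\varpi_\xi)+\frac12\sum_{i,k}(d_{ik}^2+1/q)\,\xi_{ik}^2 .
\]
\end{lemma}

\begin{proof}
Condition on $H_{ik}$ and the data of earlier subjects. If $\Omega_{ik}(1)\le\Omega_{ik}(0)$, then $S_{ik}=1$ with probability at least $q$. Otherwise $S_{ik}=0$. In both cases the conditional mean of $\Omega_{ik}(S_{ik})$ is at most $q\Omega_{ik}(1)+(1-q)\Omega_{ik}(0)$. By \eqref{e:exp}, $q\Psi(1,z)+(1-q)\Psi(0,z)\le1$ for every $z$. So $\Omega_{ik}(S_{ik})$ is a supermartingale started at one. Let $\Omega$ be its final value, and bound this sum below by its term for $\xi$.
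\end{proof}

Write $\E_{i-1}$ for expectation given all variables, observed or not, of the first $i-1$ subjects.

\begin{lemma}\label{l:quad}
For each of the $J+2$ statistics, let $Q_1,\dots,Q_N$ be an adapted sequence of quadratic forms on $V_J$, where $J\le N$. Suppose that $|\E_{i-1}Q_i(f)|\lesssim u\|f\|^2$ for $f\in V_J$, and that $\|Q_i(f)\|_{L^\gamma}\lesssim w$ for $f\in\mathcal F^*$ and every $\gamma\ge2$. Then, with the maximum taken over the statistics,
\[
\E\max\sup_{\|f\|\le1}\Big|\sum_iQ_i(f)\Big|\lesssim Nu+JN^{1/2+\epsilon}w .
\]
\end{lemma}

\begin{proof}
The conditional means contribute $O(Nu)$. By polarization and Burkholder's inequality, each matrix entry of $\sum_i(Q_i-\E_{i-1}Q_i)$ has $L^\gamma$ norm $O(\sqrt Nw)$. The Frobenius norm therefore has $L^\gamma$ norm $O(J\sqrt Nw)$. The maximum costs a factor $(J+2)^{1/\gamma}$, and we take $\gamma\ge1/\epsilon$.
\end{proof}

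\section{Proof of Theorem \ref{t:mom}}

We may write $A_k=1\{U_k\le\pi_k(H_k)\}$, where the $U_k$ are independent uniform variables, independent of the curves, outcomes, errors and opportunities. Fix a subject. Let $\mathcal D$ be generated by all variables of the earlier subjects and by this subject's pairs $(t_k,U_k)$, $k\le n$. Let $\mathcal G_k=\sigma(\mathcal D,H_k)$, and let $|\cdot|_\gamma$ be the conditional $L^\gamma$ norm given $\mathcal D$. Both $A_k$ and $S_k$ are $\mathcal G_k$-measurable.

Given $\mathcal D$, whether $A_1,\dots,A_{k-1}$ follow a specified pattern is determined by $Y$ and the measurements which that pattern reveals. The law of $(X,\delta_1,\dots,\delta_n)$ given $\mathcal G_k$ is therefore the Gaussian conditional law for fixed times. In particular $\E_k^\theta=\E[\,\cdot\mid\mathcal G_k]$, where $\theta$ from now on is the true parameter. Let $\theta_r$ be a nearest point of $\Theta_r$ to $\theta$, and put
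\[
O_k=1\{U_k\le Lq\},\qquad w_k=\frac{1+O_k/q}{n},\qquad F_k=|f(t_k)|+\sum_lw_l|f(t_l)| .
\]
Since $S_k\le A_k\le O_k$ and $nq\asymp m$,
\begin{equation}\label{e:w}
|d_k|/n\le w_k,\qquad (d_k^2+1/q)/n^2\lesssim w_k/m .
\end{equation}
The definition of $\tau$ gives
\begin{equation}\label{e:tau}
N/m+JN^\epsilon\sqrt{N/m}\le N^2\tau^2 .
\end{equation}
We use Lemmas \ref{l:ent} and \ref{l:main}, which are stated after the proof.

\begin{proof}[Proof of Theorem \ref{t:mom}]
We have $\tilde x_k-X_k=d_ke_k+S_k\delta_k/q$, and for $k<l$,
\[
\tilde x_k\tilde x_l-X_kX_l=(\tilde x_k-X_k)X_l+\tilde x_k(\tilde x_l-X_l).
\]
So each statistic differs from its version computed from the $X_k$ by $n^{-1}\sum_k(\tilde x_k-X_k)Z_k$. Its target is $\langle X,f\rangle$, $Y\langle X,f\rangle$ or $\langle X,f\rangle\langle X,\phi_j\rangle$. With $\omega_k=e_kZ_k-\alpha_k(\theta)$, the statistic minus its target is $B+W+W'$, where
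\[
B=\frac1n\sum_kd_k\alpha_k(\theta),\qquad W=\frac1n\sum_kd_k\omega_k,\qquad W'=\frac1{nq}\sum_kS_k\delta_kZ_k+W'' ,
\]
and $W''$ is the version computed from the $X_k$ minus the target. All of these are linear in $f$. We show that their sums over subjects are $O_P(\sqrt\ell N\tau)$. Every maximum or supremum over $f$ below includes a maximum over the statistics.

\emph{Step 1: the bias.} Let $D^r$ be the link \eqref{e:link} built on $(\theta_r,\theta_{r-1})$. Since $\alpha_k$ is continuous in the parameter, $\alpha_k(\theta)=\sum_{r\ge0}D_k^r$. By Lemma \ref{l:ent}, the corresponding arrays have $\log(1/\varpi_\xi)\lesssim\ell2^{\kappa r}$. Lemma \ref{l:rule} and \eqref{e:w} give, for all $f\in\mathcal F$,
\begin{equation}\label{e:chain}
\Big|\sum_iB_i(f)\Big|\lesssim\sum_{r\ge0}\rho_r2^{\kappa r/2}\Big\{\frac{\ell+\log_+\Omega}{\eta}+\eta\sum_iQ_i^r(f)\Big\},
\qquad Q_i^r=\frac1{m\rho_r^2}\sum_kw_{ik}(D^r_{ik})^2 .
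\end{equation}
Lemma \ref{l:main}(ii) gives $|D_k^r|_\gamma\lesssim\rho_r\Gamma_k^8F_k$. By Lemma \ref{l:main}(iii), the forms $Q_i^r$ then satisfy Lemma \ref{l:quad} with $u=w=1/m$. Hence $\E\max_f\sum_iQ_i^r(f)\lesssim N^2\tau^2$ by \eqref{e:tau}, uniformly in $r$. Condition 5 and the choice of $\kappa$ give $\sum_r\rho_r2^{\kappa r/2}\lesssim1$. As $\eta=\sqrt\ell/(N\tau)$, we conclude that $\max_{\mathcal F}|\sum_iB_i|=O_P(\sqrt\ell N\tau)$.

\emph{Step 2: the squares of $W$.} Consider the quadratic form $B^*=n^{-1}\sum_kd_k\alpha_k^*(\theta)$. For $f\in\mathcal F^*$, inequality \eqref{e:chain} holds for $B^*$ with starred links, with $\log N$ in place of $\ell$, and with $\eta=\sqrt{m/N}$. For these links Lemma \ref{l:main} and Minkowski's inequality give $\|\sum_iQ_i^r(f)\|_{L^\gamma}\lesssim N/m$. There are $O(N^3)$ choices of $f$ and statistic, so for $\gamma\ge3/\epsilon$ the maximum costs a factor $O(N^\epsilon)$. Thus $\max_{\mathcal F^*}|\sum_iB_i^*|=O_P(N^\epsilon\sqrt{N/m})$. By polarization and \eqref{e:tau},
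\begin{equation}\label{e:bstar}
\sup_{\|f\|\le1}\Big|\sum_iB_i^*(f)\Big|=O_P\big(JN^\epsilon\sqrt{N/m}\big)=O_P(N^2\tau^2).
\end{equation}

Since $\E[\omega_k\mid\mathcal G_k]=0$, we have $\E_{i-1}W_i=0$. Also $\alpha_k^*(\theta)=2n^{-1}\sum_{l<k}d_l\E[\omega_l\omega_k\mid\mathcal G_k]$, so $B^*$ cancels the cross terms of $W^2$ in expectation. By \eqref{e:w} and Lemma \ref{l:main},
\[
0\le\E_{i-1}[W_i^2-B_i^*]=\E_{i-1}\Big[n^{-2}\sum_kd_k^2\omega_k^2\Big]\lesssim\|f\|^2/m .
\]
For $f\in\mathcal F^*$, Lemma \ref{l:main}(i) gives
\[
|W^2|_\gamma+|B^*|_\gamma\lesssim\Big(\sum_kw_k|\omega_k|_{2\gamma}\Big)^2\lesssim\Big(\sum_kw_k\Gamma_k^3\nu_k^{-1/3}\Big)^2,
\]
and by part (iii) the right side has $L^\gamma$ norm $O(m^{-2/3})$. So Lemma \ref{l:quad} applies, with $u=1/m$ and $w=m^{-1/2}$, both to $W_i^2-B_i^*$ and to $W_i^2-\E_{i-1}W_i^2$. Together with \eqref{e:tau} and \eqref{e:bstar}, this gives
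\begin{equation}\label{e:qv}
\sup_{\|f\|\le1}\sum_i(W_i^2+\E_{i-1}W_i^2)=O_P(N^2\tau^2).
\end{equation}

\emph{Step 3: the squares of $W'$.} The error $\delta_k$ is independent of $(\mathcal D,X,Y,\delta_1,\dots,\delta_{k-1})$, and these variables determine $S_k$ and $Z_k$. The first part of $W'$ is therefore a martingale sum. By Burkholder's inequality, the square of its norm $|\cdot|_\gamma$ is $O(m^{-1}\sum_kw_k\Gamma_k^2F_k^2)$.

Given $(X,Y)$, the term $W''$ is a centered U-statistic of order one or two in $n\gtrsim m$ independent uniform times. As $\|X\|_\infty$ has bounded moments (Appendix \ref{s:gauss}), its second moment is $O(\|f\|^2/n)$ and its $L^\gamma$ norm is $O(\|f\|_\infty/\sqrt n)$.

Hence $\E_{i-1}W_i'=0$ and $\E_{i-1}W_i'^2\lesssim\|f\|^2/m$, while $\|W_i'^2\|_{L^\gamma}\lesssim1/m$ on $\mathcal F^*$. By Lemma \ref{l:quad}, \eqref{e:qv} also holds for $W'$.

\emph{Step 4: conclusion.} By \eqref{e:exp}, for $\eta=\sqrt\ell/(N\tau)$ the variable
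\[
\exp\Big\{\pm\eta\sum_iW_i-\frac{\eta^2}2\sum_i(W_i^2+\E_{i-1}W_i^2)\Big\}
\]
has mean at most one. A union bound over the signs, the statistics and $\mathcal F$, followed by \eqref{e:qv}, gives
\[
\max_{\mathcal F}\Big|\sum_iW_i\Big|=O_P(\ell/\eta+\eta N^2\tau^2)=O_P(\sqrt\ell N\tau).
\]
The same holds for $W'$. So all averaged statistics are within $O_P(\sqrt\ell\tau)$ of their complete data versions, uniformly over $\mathcal F$.

The quantities $\langle f,\hat c\rangle$ and $\langle f,\hat C\phi_j\rangle$ are polynomials of degree at most two in these averages, because $\phi_j\in\mathcal F$. Their coefficients involve only $\overline Y$ and $s_Y^{-2}$, which are $O_P(1)$. The complete data averages are $O_P(1)$ uniformly over the unit ball. Since $\sqrt\ell\tau\le1$, the theorem follows.
\end{proof}

\begin{lemma}\label{l:ent}
We have $\log|\Theta_r|\lesssim2^{\kappa r}$.
\end{lemma}

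\begin{proof}
Expand $K(s,t)$ in the products $\phi_j(s)\phi_{j'}(t)$. The series converges absolutely since $a>2$. Because $|\langle f,Kg\rangle|\le L\|f\|_{-a/2}\|g\|_{-a/2}$, the block $2^u\le j<2^{u+1}$, $2^v\le j'<2^{v+1}$ has uniform norm $O(2^{-(u+v)(a-1)/2})$. The blocks with $u+v>h$ thus contribute $O(h2^{-h(a-1)/2})$, and the others contain $O(h2^h)$ bounded coefficients. Choose the least $h$ that makes the first quantity at most $2^{-r-2}$, and round the remaining coefficients. This gives a cover whose logarithmic size is $2^{2r/(a-1)}$ times a polynomial in $r$. The functions $\mu$ and $\Delta$ are treated in the same way with a single index, and $\sigma^2$ is a bounded scalar. Finally, $\kappa>2/(a-1)$.
\end{proof}

\begin{lemma}\label{l:main}
There are functions $\Gamma_k\ge\sum_lw_l\ge1$ of the pairs $(t_l,U_l)_{l\le n}$ for which the following hold, for every statistic, $f\in V_J$, $r\ge-1$, $\gamma\ge2$ and $\gamma'\ge0$.
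\begin{enumerate}
\item[(i)] $|Z_k|_\gamma\lesssim\Gamma_kF_k$ and $|e_kZ_k|_\gamma\lesssim\Gamma_k^2\nu_k^{-1/3}F_k$. For $f\in\mathcal F^*$, $F_k\lesssim\Gamma_k$.
\item[(ii)] $|\alpha_k(\theta)-\alpha_k(\theta_r)1\{\nu_k\le2^r\}|_\gamma\lesssim\rho_r\Gamma_k^8F_k$. For $f\in\mathcal F^*$ the same holds for $\alpha_k^*$, with $F_k$ omitted.
\item[(iii)] $\E\sum_kw_k\Gamma_k^{\gamma'}F_k^2\lesssim\|f\|^2$, and
\[
\Big\|\sum_kw_k\Gamma_k^{\gamma'}\Big\|_{L^\gamma}\lesssim1,\qquad \Big\|\sum_kw_k\Gamma_k^{\gamma'}\nu_k^{-1/3}\Big\|_{L^\gamma}\lesssim m^{-1/3}.
\]
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{s:gauss}.

\section{Proof of Theorem \ref{t:finite}}

We first record a standard fact about the complete data. For fixed $f$ and $g$ with $\|f\|_C,\|g\|_C\le1$, the variables
\begin{equation}\label{e:full}
\sqrt N\langle f,(\tilde C-C)g\rangle\qquad\text{and}\qquad\sqrt N\langle f,\tilde c-c\rangle
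\end{equation}
have bounded second moments, and their maximum over $O(N^2)$ pairs is $O_P(\sqrt{\log N})$. In the linear model these are errors of sample covariances of jointly normal variables, and Bernstein's inequality applies. In the logistic model we condition on the outcomes and work on the event $s_Y^2\ge1/(2L)$, whose probability tends to one. Then $N\tilde C$ is Wishart with $N-2$ degrees of freedom and $\tilde c-c\sim\mathcal N(0,C/(Ns_Y^2))$.

We also use three deterministic facts. For $s>1/2$,
\[
\|(I-\Pi)u\|_\infty\lesssim\|(I-\Pi)u\|_{\ell^1}\lesssim J^{1/2-s}\|u\|_s .
\]
The definition of $\Theta$ gives $\|Cu\|_{a/2}\lesssim\|u\|_{-a/2}$ and $\|c\|_{a/2}\lesssim1$. Lastly, $\|u'\|_\infty\lesssim J^{3/2}\|u\|_\infty$ on $V_J$, so that $\|u\|_\infty\le2\max_{\mathcal T}|u|$ there for large $N$.

\begin{proof}[Upper bound]
Here $R_N\asymp J^{(1-a)/2}$ and $\ell\asymp\log N$. We claim that $\sqrt{J\ell}\,\tau\lesssim R_N$. For the first term of $\tau$ this follows from $J^a\lesssim Nm/\log N$. If $a>4$, then $J^{3/2}N^{\epsilon-1}\sqrt\ell\lesssim N^{-1/2}$ for small $\epsilon$, since $J\lesssim N^{1/(a-1)}$. If $m\le L$, then $J\lesssim N^{1/a}$ with $a>2$, so the second term of $\tau$ is dominated by the first. This proves the claim.

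As $\|\Phi_t\|\lesssim\sqrt J$, Theorem \ref{t:mom} gives
\[
\|\hat c-\Pi\tilde c\|_\infty+\max_{j\le J}\|(\hat C-\Pi\tilde C)\phi_j\|_\infty=O_P(R_N).
\]
By \eqref{e:full} and $\sum_j\|\phi_j\|_C\lesssim\sum_jj^{-a/2}<\infty$, the absolute values of the coefficients of $\tilde C-C$ and of $\tilde c-c$ have sum $O_P(N^{-1/2})$. Moreover,
\[
\|(C-\Pi C\Pi)u\|_\infty\le\|(I-\Pi)Cu\|_\infty+\|\Pi C(I-\Pi)u\|_\infty\lesssim J^{(1-a)/2}\|u\| .
\]
Writing $\mathcal E=\hat C-C$, we obtain, simultaneously for all $u$,
\begin{equation}\label{e:E}
\|\hat c-c\|_\infty=O_P(R_N),\qquad\|\mathcal Eu\|_\infty\le O_P(R_N)\,(\|\Pi u\|_{\ell^1}+\|u\|).
\end{equation}
In particular $\sup_{\|u\|\le1}\|\mathcal Eu\|_\infty=O_P(\sqrt JR_N)=O_P(J^{1-a/2})=o_P(1)$.

Put $h=\sum_{j\le p}\lambda_j^{-2}\langle c,v_j\rangle v_j$, and define $\hat h$ likewise from $\hat C$ and $\hat c$. Then $\beta=Ch$ and $\hat\beta=\hat C\hat h$. Consider the contour in the complex plane at distance $1/(2L)$ from the segment $[\lambda_p,\lambda_1]$. With probability tending to one $\|\mathcal E\|_{\rm op}\le1/(4L)$. The contour then encloses exactly the first $p$ eigenvalues of each operator, and stays at least $1/(4L)$ from both spectra and from zero. The resolvent identity gives
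\[
\hat h-h=\frac1{2\pi\mathrm i}\oint z^{-2}(z-\hat C)^{-1}\big\{\hat c-c+\mathcal E(z-C)^{-1}c\big\}\,dz .
\]
Both $h$ and $(z-C)^{-1}c$ are combinations of $v_1,\dots,v_p$ with bounded coefficients. For $j\le p$ we have $\|v_j\|_{\ell^1}\lesssim\|Cv_j\|_{a/2}/\lambda_j\lesssim1$. So \eqref{e:E} gives $\|\hat h-h\|=O_P(R_N)$ and $\|\mathcal Eh\|_\infty=O_P(R_N)$. Finally,
\[
\hat\beta-\beta=\mathcal Eh+(C+\mathcal E)(\hat h-h),
\]
and $C+\mathcal E$ has norm $O_P(1)$ as a map from $L^2$ to $L^\infty$.
\end{proof}

For the lower bounds we take $\pi_{ik}\equiv q$, $\mu=0$ and $\sigma^2=1$. In the linear model let $Y\sim\mathcal N(0,1)$ and $\chi=1$. In the logistic model let $Y$ be Bernoulli$(1/2)$ and $\chi=0$. In both cases $c=\Delta$ and $C=K+\chi\Delta\otimes\Delta$.

We use Fano's lemma in the following form (Tsybakov, 2009, Chapter 2). If $M\ge16$ laws all have Kullback--Leibler divergence at most $(\log M)/4$ from one fixed law, then every test among them errs with probability at least $1/2$ under one of them.

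We also need a family of spikes. Let $\Phi_t^+=\sum_{J<j\le2J}\phi_j(t)\phi_j$. The function $\Phi_t^+(t)=\|\Phi_t^+\|^2$ is at most $L_0^2J$ and integrates to $J$, so it is at least $J/2$ on a set of measure at least $1/(2L_0^2)$. For each $t$, the set $\{s:|\Phi_t^+(s)|>J/4\}$ has measure at most $16L_0^2/J$. Choosing points greedily from the first set, we find $M\gtrsim J$ points such that any two of them satisfy
\begin{equation}\label{e:spike}
\|\Phi_t^+-\Phi_s^+\|_\infty\ge J/4 .
\end{equation}

\begin{proof}[Lower bound]
Let $v=\phi_1+u$, where $u$ is orthogonal to $V_p$ and $\|u\|_{a/2}\le1$. For $0\le z\le1$ take
\[
K=v\otimes v+\sum_{j=2}^p\phi_j\otimes\phi_j,\qquad\Delta=zv,\qquad\text{so that}\quad\beta=\frac{zv}{(1+\chi z^2)\|v\|^2}.
\]
These laws belong to the class, with $\lambda_p\ge1$ and $\lambda_{p+1}=0$.

First let $u=0$, and compare $z=0$ with $z=N^{-1/2}$. The divergence is at most $1/2$ even if the curves are fully observed, and the slopes differ by order $N^{-1/2}$. Pinsker's inequality gives the first term of $R_N$.

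Next let $z=1$, $J=\lceil(Nm/\log N)^{1/a}\rceil$ and $u=c_1J^{-(a+1)/2}\Phi_t^+$, where $t$ runs over the points in \eqref{e:spike} and $c_1$ is small. Then $\|u\|_{a/2}\lesssim c_1$ and $\|u\|^2\lesssim c_1^2J^{-a}$. Since $\|v\|^2=1+O(J^{-a})$, the slopes are separated by order $c_1J^{(1-a)/2}$ in the uniform norm.

We can write $X=(Y+g_1)v+\sum_{j=2}^pg_j\phi_j$ with independent standard normal $g_j$. Revealing the $g_j$ can only increase the divergence from the law with $u=0$. That divergence is therefore $O(Nm\|u\|^2)=O(c_1^2\log N)$. As $\log M\gtrsim\log N$, Fano's lemma gives the second term of $R_N$.
\end{proof}

\section{Proof of Theorem \ref{t:general}}

Put $s_N=N^{-1/2}+J^{a/2}(Nm)^{-1/2}$. Let $z=\log N$ in part 1 and $z=J$ in part 2. The choice of $J$ gives
\begin{equation}\label{e:bal}
zs_N^2\asymp J^{-a-2b},\qquad J^{a/2}\tau\lesssim s_N .
\end{equation}
The second relation holds because $J^{a+2}\lesssim N^{1-2\epsilon}$ in both parts, for small $\epsilon$.

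\begin{proof}[Upper bounds]
Since $\|u\|_C\asymp\|u\|_{-a/2}$, every $u\in V_J$ satisfies
\begin{equation}\label{e:inv}
\|u\|_\infty\lesssim\|u\|_{\ell^1}\le\sqrt J\|u\|\lesssim J^{(a+1)/2}\|u\|_C .
\end{equation}
Let $C_J=\Pi C\Pi$, and let $\beta_J=C_J^{-1}\Pi c$. This is the projection of $\beta$ onto $V_J$ in the prediction norm. Hence both $\|\beta_J-\beta\|_C$ and $\|\beta_J-\Pi\beta\|_C$ are at most $\|\beta-\Pi\beta\|_C\lesssim J^{-b-a/2}$. By \eqref{e:inv},
\[
\|\beta_J-\beta\|\lesssim J^{-b},\qquad\|\beta_J-\beta\|_\infty\lesssim J^{1/2-b},\qquad\|\beta_J\|_{\ell^1}\lesssim1 .
\]

On the first half of the sample $\ell\lesssim J$, and Theorem \ref{t:mom} gives
\[
\|\hat c_0-\Pi\tilde c\|+\max_{j\le J}\|(\hat C_0-\Pi\tilde C)\phi_j\|=O_P(\sqrt J\tau).
\]
We combine this with \eqref{e:full}, \eqref{e:bal} and $\|C_J^{-1}\|_{\rm op}\lesssim J^a$. Bounding the operator norm by the Frobenius norm, we get
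\begin{equation}\label{e:rel}
\|C_J^{-1/2}(\hat C_0-C_J)C_J^{-1/2}\|_{\rm op}=O_P(J^{a+1}\tau+JN^{-1/2})=O_P(J^{1+a/2}s_N).
\end{equation}
The last rate is of order $J^{1-b}z^{-1/2}$, which tends to zero in both parts. So we may work on the event that the left side is at most $1/2$. Using $\|\beta_J\|_{\ell^1}\lesssim1$, we then have
\begin{equation}\label{e:pilot}
\|\hat\beta_0-\beta_J\|_C\le2\|C_J^{-1/2}(\hat c_0-\hat C_0\beta_J)\|=O_P\big(J^{(a+1)/2}\tau+\sqrt{J/N}\big)=O_P(\sqrt Js_N).
\end{equation}
In part 2 this is $O_P(J^{-b-a/2})$, and the $L^2$ bound follows from \eqref{e:inv}.

For part 1, write
\[
\hat\beta_1-\beta_J=(I-\hat C_0^{-1}C_J)(\hat\beta_0-\beta_J)+\hat C_0^{-1}\big\{\hat c_1-\Pi c-(\hat C_1-C_J)\hat\beta_0\big\}.
\]
By \eqref{e:inv}, \eqref{e:rel} and \eqref{e:pilot}, the first term has uniform norm $O_P(J^{a+2}s_N^2)=O_P(J^{2-2b})$. This is $O_P(J^{1/2-b})$ because $b\ge3/2$.

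The second term lies in $V_J$, so it suffices to bound it on $\mathcal T$. Its value at $t$ is the inner product of the expression in braces with $f_t=\hat C_0^{-1}\Phi_t$. We have
\[
\|f_t\|_C\lesssim J^{(a+1)/2},\qquad\|f_t\|\lesssim J^{a+1/2},\qquad\|\hat\beta_0\|_{\ell^1}=O_P(1+J^{1+a/2}s_N)=O_P(1).
\]
Condition on the first half, and apply Theorem \ref{t:mom} and \eqref{e:full} to the second, for which $\ell\asymp\log N$. The maximum over $\mathcal T$ is
\[
O_P\big\{\sqrt{\log N}\,(J^{a+1/2}\tau+J^{(a+1)/2}N^{-1/2})\big\}=O_P(J^{(a+1)/2}s_N\sqrt{\log N})=O_P(J^{1/2-b}).\qedhere
\]
\end{proof}

\begin{proof}[Lower bounds]
Use the outcomes and mechanism of the previous section. Let $\Lambda=\sum_jj^{-a}\phi_j\otimes\phi_j$. For $u$ in the span of $\phi_{J+1},\dots,\phi_{2J}$ with $\|u\|\lesssim c_1J^{-b}$, take $\Delta=\Lambda u$ and $K=\Lambda-\chi\Delta\otimes\Delta$. For small $c_1$ this law is in the class, with $C=\Lambda$, $\beta=u$ and $\langle u,\Lambda u\rangle\le1/2$.

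Condition on one subject's visit times. Let $\Sigma_0$ be the covariance matrix of the measurements when $u=0$, let $\boldsymbol\Delta$ list the values of $\Delta$ at the visits, and put $y=\boldsymbol\Delta^\top\Sigma_0^{-1}\boldsymbol\Delta$. The divergence from the law with $u=0$ is $-\frac12\log(1-y)$ in the linear model and $y/4$ in the logistic model. Under that law, $y$ is the variance of the best linear predictor of $\langle X,u\rangle$ from the measurements, so $y\le\langle u,\Lambda u\rangle$. Since $\Sigma_0\succeq I$, we also have $\E y\lesssim m\|\Lambda u\|^2$. By \eqref{e:bal}, the divergence for the whole sample is at most of order
\[
c_1^2J^{-2b}N\min(J^{-a},mJ^{-2a})\asymp c_1^2J^{-a-2b}s_N^{-2}\asymp c_1^2z .
\]

For part 1, take $u=c_1J^{-b-1/2}\Phi_t^+$ at the points in \eqref{e:spike}. These slopes are separated by order $c_1J^{1/2-b}$ in the uniform norm, and $\log M\gtrsim\log N=z$.

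For part 2, take $u=c_1J^{-b-1/2}\sum_{J<j\le2J}\pm\phi_j$. The Varshamov--Gilbert bound provides at least $2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. The slopes are then separated by order $c_1J^{-b}$ in $L^2$ and $c_1J^{-b-a/2}$ in the prediction norm, and $\log M\gtrsim J=z$. Fano's lemma completes both parts.
\end{proof}

\section{Proof of Corollary \ref{c:cont}}

\begin{proof}
Let $\lambda(t)$ be the visit intensity, and put $n_0=N^2m^2$ and $q=m/n_0$. Add to each subject an independent Poisson process of rate $n_0$, treat its points as missed opportunities, and apply the estimators above.

Compare this with a second experiment, in which opportunities form a Poisson process of rate $n_0$ and are attended with probability $\lambda(t)/n_0\in[q,Lq]$. The outcomes, visits and measurements have the same law in both experiments. Given these, the missed opportunities are Poisson with intensity $n_0$ in the first and $n_0-\lambda(t)$ in the second. The divergence of the second experiment from the first is thus at most $\sum_i\E\int\lambda_i^2/n_0\le L^2/N$, and their total variation distance tends to zero.

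In the second experiment all $n_i$ lie in $[n_0/2,2n_0]$ with probability tending to one. Conditionally on such $n_i$, Assumption \ref{a:main} holds. This proves the upper bounds. The lower bounds used only that the visits are independent of the other variables and have expected number $O(m)$, so they apply with $\lambda\equiv m$.
\end{proof}

\section{Imputation Calculations for Lemma \ref{l:main}}\label{s:gauss}

An opportunity with $U_l\le q$ is certain to be attended. Let $M_k^-$ be the number of these in the window $I_k$, and put
\[
M_k=1+\sum_{l<k}O_l,\qquad\psi_k=\nu_k^{-1/3}+(1+M_k^-)^{-1/2},\qquad\Gamma_k=\nu_k^{1/3}\psi_k+\frac{M_k}{\nu_k}+\sum_lw_l .
\]
These are $\mathcal D$-measurable, and $M_k^{-1/2}\le\psi_k\le2$.

\begin{proof}[Proof of (i)]
The definition of $\Theta$ gives $\|\langle X,\phi_j\rangle\|_{L^\gamma}\lesssim j^{-a/2}$. Summing over $j$ shows that $\|X\|_\infty$ has bounded moments, and that $\|X'\|_\infty$ does too if $a>4$. The window has length at most $2\nu_k^{-1/3}$, and $\nu_k\asymp1$ if $m\le L$. In either case of condition 5, the oscillation of $X$ over the window therefore has norm $O(\nu_k^{-1/3})$.

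Each visit is decided before its error is seen. So, given $\mathcal D$, the errors at the successive visits in $I_k$ form an initial segment of an iid normal sequence, and the segment has length at least $M_k^-$. Running means form a reverse martingale. By Doob's inequality, the average of these errors has norm $O((1+M_k^-)^{-1/2})$. If the window contains no visit, then $e_k=X_k$ and $\psi_k\ge1$. Hence
\begin{equation}\label{e:e}
|e_k|_\gamma\lesssim\psi_k\le\Gamma_k\nu_k^{-1/3},\qquad|\bar x_k|_\gamma\lesssim1,\qquad|\tilde x_k|_\gamma\lesssim nw_k .
\end{equation}
Since $|h_{kl}|\lesssim|f(t_k)|+|f(t_l)|$, part (i) follows from the inequalities of Minkowski and H\"older.
\end{proof}

\begin{proof}[Proof of (ii)]
Fix $k$. Vectors in this proof are indexed by the visits before $t_k$, of which there are fewer than $M_k$, and $|\cdot|$ is the Euclidean norm. Let $\mathbf x$ list the measurements, $\mathbf k(s)$ the values $K(s,t_l)$, and $\boldsymbol\mu_0$ the values of $\mu_0=\mu+Y\Delta$. Put
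\[
\Sigma=[K(t_l,t_{l'})]+\sigma^2I,\qquad\mathbf u=\Sigma^{-1}(\mathbf x-\boldsymbol\mu_0),\qquad\mathbf b(s)=\Sigma^{-1}\mathbf k(s).
\]
The imputation distribution has mean and covariance
\[
\mu_k(s)=\mu_0(s)+\mathbf k(s)^\top\mathbf u,\qquad K_k(s,t)=K(s,t)-\mathbf k(s)^\top\mathbf b(t).
\]
Here $s$ and $t$ range over the opportunities. A prime denotes the same object computed from $\theta_r$, and $\partial$ denotes the unprimed object minus the primed one. Write $\zeta=2^{-r}$.

For fixed times, $K_k(s,s)$ is the variance of $G(s)$ minus its best linear predictor. The measurement errors contribute $\sigma^2|\mathbf b(s)|^2$ to this variance. For $s=t_k$ the window average is a competing predictor, and the calculation in (i) applies to it. So, for every parameter in $\Theta$,
\begin{equation}\label{e:krig}
|\mathbf b(s)|^2\lesssim K_k(s,s)\lesssim1,\qquad|\mathbf b(t_k)|^2\lesssim K_k(t_k,t_k)\lesssim\psi_k^2 .
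\end{equation}
Direct substitution gives
\begin{align*}
\partial\mu_k(s)&=\partial\mu_0(s)+\partial\mathbf k(s)^\top\mathbf u-\mathbf b'(s)^\top(\partial\Sigma\,\mathbf u+\partial\boldsymbol\mu_0),\\
\partial K_k(s,t)&=\partial K(s,t)-\partial\mathbf k(s)^\top\mathbf b(t)-\mathbf b'(s)^\top\partial\mathbf k(t)+\mathbf b'(s)^\top\partial\Sigma\,\mathbf b(t).
\end{align*}
The second line is $O\{\zeta(1+\sqrt{M_k}|\mathbf b'(s)|)(1+\sqrt{M_k}|\mathbf b(t)|)\}$.

The first line needs more care, because the visits are adaptive and $\mathbf u$ need not be Gaussian. For $l<k$, however, $\E[\delta_l\mid\mathcal G_k]$ equals $\sigma^2u_l$ if $A_l=1$, and equals zero otherwise. So for $\mathcal D$-measurable numbers $z_l$ with $|z_l|\lesssim\zeta$,
\[
\sum_{l<k:\,A_l=1}z_lu_l=\sigma^{-2}\E\Big[\sum_{l<k}O_lz_l\delta_l\,\Big|\,\mathcal G_k\Big].
\]
The sum on the right is Gaussian given $\mathcal D$. By Jensen's inequality the left side has norm $|\cdot|_\gamma$ of order at most $\zeta\sqrt{M_k}$.

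We apply this to $\partial\mathbf k(s)^\top\mathbf u$, and to the row of $\partial\Sigma$ belonging to each $l'<k$ with $O_{l'}=1$, whether or not that opportunity was attended. Summing the squares over these rows shows that the length of $\partial\Sigma\,\mathbf u$ has norm $O(\zeta M_k)$. Also $\|\partial\mu_0\|_\infty\le\zeta(1+|Y|)$. With \eqref{e:krig} and $\psi_k\ge M_k^{-1/2}$, we obtain
\begin{equation}\label{e:lip}
\begin{aligned}
|\partial\mu_k(s)|_\gamma+|\partial K_k(s,t)|_\gamma&\lesssim M_k\zeta,\\
|\partial\mu_k(t_k)|_\gamma+|\partial K_k(t_k,t)|_\gamma&\lesssim\psi_kM_k\zeta .
\end{aligned}
\end{equation}

Now expand $\alpha_k$ and $\alpha_k^*$ by Isserlis' formula. Each becomes a linear combination of products, with coefficients that are observed and do not depend on the parameter. By \eqref{e:w} and \eqref{e:e}, the norms of these coefficients sum to $O(\Gamma_kF_k)$ for $\alpha_k$, and to $O(\Gamma_k^3)$ for $\alpha_k^*$ when $f\in\mathcal F^*$.

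Every product has one factor that comes from $e_k$, namely $\mu_k(t_k)-\bar x_k$ or some $K_k(t_k,t)$. At the true parameter this factor has norm $O(\psi_k)$, by Jensen's inequality, \eqref{e:e} and \eqref{e:krig}. There are at most three further factors. They are of the form $\mu_k(s)$ or $K_k(s,t)$, and have norm $O(1)$.

If $\nu_k>2^r$, each product at the true parameter has norm $O(\psi_k)=O(\Gamma_k2^{-r/3})$. In this case $2^{-r/3}=\rho_r$, because $\nu_k\le1+m$.

If $\nu_k\le2^r$, then $M_k\zeta\le\Gamma_k$. By \eqref{e:lip} and H\"older's inequality, replacing $\theta$ by $\theta_r$ changes each product by a variable of norm
\[
O(\psi_kM_k\zeta\,\Gamma_k^3)=O(\Gamma_k^5\nu_k^{2/3}2^{-r})=O(\Gamma_k^5\rho_r).
\]
Multiplying by the coefficients proves (ii) in both cases.
\end{proof}

\begin{proof}[Proof of (iii)]
The sums do not depend on the labelling, so we may treat the pairs $(t_k,U_k)$ as iid uniform on the unit square. We have $w_k\lesssim1/m\le1$ and $\E[w_k\mid t_k]\lesssim1/n$.

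Condition on the $k$th pair and on one other pair. Then $M_k^-$ is at least a binomial variable with $n-2$ trials and success probability $q|I_k\cap[0,1]|$. One plus its mean is of order at least $\nu_k^{2/3}$. Indeed $m|I_k\cap[0,1]|\ge\nu_k^{2/3}-1$, and $(n-2)q\gtrsim m$ unless $n=2$, in which case $\nu_k$ is bounded. Similarly, $M_k$ and $\sum_lO_l$ are each at most two plus a binomial variable, with means $O(\nu_k)$ and $O(m)$ respectively. A binomial variable $V$ satisfies $\E(1+V)^s\lesssim(1+\E V)^s$ for each fixed real $s$. So all conditional moments of $\Gamma_k$ are bounded.

The first claim now follows term by term from $F_k^2\le2f(t_k)^2+2\Gamma_k\sum_lw_lf(t_l)^2$, using $w_k^2\lesssim w_k$ when $l=k$. For the second, Jensen's inequality gives
\[
\Big(\sum_kw_k\Gamma_k^{\gamma'}\Big)^\gamma\le\sum_kw_k\Gamma_k^{\gamma\gamma'+\gamma},
\]
and the right side has bounded mean. For the third, the Cauchy--Schwarz inequality and the second claim reduce the problem to $\sum_kw_k\nu_k^{-2/3}$. This is a sum of independent nonnegative terms, each $O(1/m)$, with total mean of order at most $\int_0^1(1+mt)^{-2/3}dt\lesssim m^{-2/3}$. By Rosenthal's inequality all of its $L^\gamma$ norms are $O(m^{-2/3})$, as required.
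\end{proof}

\end{document}
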